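# Weight Sharing at a Given Compression Ratio: From Heuristics to the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to compress a trained network is to replace each weight by one of a few shared values and then entropy-code the result. Gao, Liu, Wang and Oh measure the damage by an importance-weighted squared error, and compute the compression ratio from the cluster sizes. We ask which quantization is best at a given compression ratio. Its clusters need not be intervals, so the classical exact methods for scalar quantization do not apply.

We show that the problem has a hidden planar structure. If each weight is drawn at a height equal to its inverse importance and joined to its centroid by a segment, then some optimal quantization has no crossing segments. This gives an exact polynomial-time algorithm for any list of allowed centroids, and a fully polynomial approximation scheme for real centroids. For the entropy-penalized problem, we give an approximation algorithm that is nearly linear in the number of weights. In contrast, their quartic gradient+Hessian objective makes the problem NP-hard. We also determine, up to an absolute constant, how far the best shared codebook is from their weighted water-filling bound.

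## 1 Introduction

The cost of storing and transmitting a neural network grows with its number of weights. Weight sharing reduces this cost by clustering the weights, storing one value per cluster, and coding the cluster labels with a variable-length code (Han et al., 2016).

Some weights matter more than others. Starting from rate distortion theory, Gao et al. (2018) attach an importance $I_i$ to each weight $w_i$ and propose the objective $\sum_i I_i(w_i-\hat w_i)^2$. Choi et al. (2017) reach the same form from the Hessian of the loss. Gao et al. minimize it by weighted $k$-means and report the results against the compression ratio. However, $k$-means controls the number of clusters, while the compression ratio depends on their sizes.

This raises a natural question. *Can we find the best quantization at a given compression ratio, and how close is it to the rate distortion limit?* The difficulty is that a weight counts $I_i$ times in the distortion but only once in the file size. An unimportant weight may therefore pass several centroids to join a large cluster with a short codeword. The clusters interleave, and sorting the weights no longer reveals them.

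Our main result is that the optimum can still be found in polynomial time. We also show that its excess rate over weighted water-filling equals the entropy of the water-filling bit allocation, up to an absolute constant.

The paper proceeds as follows.

- Section 2 discusses earlier work.
- Section 3 states the problem and shows that weighted $k$-means can lose an unbounded factor.
- Section 4 gives a lower bound on the rate of shared codebooks, and achieves it up to a constant.
- Section 5 presents the non-crossing rule, the algorithms and the hardness result.

Complete proofs are in the appendices.

## 2 Related work on quantizer design

Exact algorithms for scalar quantization mostly rely on the clusters being intervals. This holds for weighted $k$-means on the line when only $k$ is constrained (Wu, 1991; Grønlund et al., 2017; Chi and Lian, 2026). It also holds under an entropy constraint when all importances are equal (György and Linder, 2002; Muresan and Effros, 2008). Ben Basat et al. (2026) give a dynamic program for entropy-penalized stochastic quantization. The closest exact result is that of Yu and Jin (2026), who solve weighted one-dimensional $k$-means with a bound on the number of excluded points. They combine point weights with one cardinality constraint. In our problem, the cardinality of every cluster carries a cost.

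The problem with both importances and variable-length codes was formulated by Choi et al. (2017). They offer two heuristics: uniform quantization, and a local search adapted from Chou et al. (1989). Wiedemann et al. (2020) and Yang et al. (2020) use importance-dependent assignments on structured grids. We know of no earlier polynomial-time algorithm that finds the global optimum or approximates it to arbitrary accuracy.

On the information-theoretic side, Martinian et al. (2004) study importances known only to the encoder. They show that, at high resolution, long vector codes lose nothing from the decoder's ignorance. With equal importances, Gish and Pierce (1968) show that scalar quantization loses about $0.25$ bit at high resolution. Theorem 1 shows that the two restrictions together can cost an unbounded number of bits.

Several of our tools come from elsewhere. Size-constrained least-squares assignments are described by power diagrams (Aurenhammer et al., 1998). Dynamic programming over non-crossing curves attached to a boundary is familiar in computational geometry (Benkert et al., 2009; Keil et al., 2017), as is dynamic programming over triangulations (Klincsek, 1980). Comparing entropy with the logarithm of a rank is standard for one-to-one codes (Alon and Orlitsky, 1994). What is new here is that importance-weighted quantization has this geometry.

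## 3 Quantization at a given compression ratio

### 3.1 Review of the objective and the compression ratio

Let $w_1,\dots,w_m$ be the weights, with $m\ge2$, indexed so that their importances satisfy
$$0<I_1\le I_2\le\dots\le I_m .$$
Algorithmic inputs are rational, and $\log$ has base 2. A *quantization* is a vector $\hat w\in\mathcal C^m$, where $\mathcal C\subseteq\mathbb R$ is the set of allowed centroids. Its distortion is
$$d(\hat w)=\sum_{i=1}^m g_i(\hat w_i),\qquad g_i(c)=I_i(w_i-c)^2 .$$
This is the exact output error of a linear model with centered, uncorrelated inputs. For a general network it is the diagonal surrogate of Gao et al.

Suppose $\hat w$ takes $k$ distinct values, and takes the value $c$ exactly $m_c$ times. Storing one value costs $b$ bits. The compression ratio of Gao et al. is $mb/B_{\rm S}(\hat w)$, where
$$B_{\rm S}(\hat w)=kb+\sum_{c:\,m_c>0}m_c\left\lceil\log\frac m{m_c}\right\rceil .$$
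These are Shannon code lengths. We also treat the true Huffman size
$$B_{\rm H}(\hat w)=kb+\min\Big\{\sum_c m_c\ell_c:\ \ell_c\in\mathbb Z_{\ge0},\ \sum_c2^{-\ell_c}\le1\Big\},$$
where the sums run over the values in use. Both sizes are at most $m(b+\lceil\log m\rceil)$. Neither increases when two clusters are merged.

### 3.2 The problem

**Definition 1.** Fix a size function and a budget of $B$ bits. An *optimal quantization* minimizes $d(\hat w)$ over all $\hat w\in\mathcal C^m$ of size at most $B$.

The number of centroids, their values and the assignment are all free.

**Example 1.** Place four weights at each of $1,2,3,4$. At each location, one weight has importance $1$ and three have importance $\epsilon$. Require $B_{\rm S}\le4b+25$.

The labels of a cluster of size $n<8$ cost at least $n+3$ bits, with equality only if $n=1$. So the only feasible sizes with four or more clusters are $13,1,1,1$. To keep the important weights apart, all twelve unimportant weights must share one cluster, which is then not an interval. Sending them to the value $2$ gives distortion $18\epsilon$. Every feasible clustering into intervals, including every feasible output of weighted $k$-means, has distortion at least $1/2$.

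## 4 Lower bound and achievability for shared codebooks

We first compare weight sharing with the rate distortion function. Consider the linear model of Gao et al. with independent standard Gaussian weights. A uniformly chosen coordinate gives a pair $(W,I)$, where $W\sim\mathcal N(0,1)$ is independent of $I$, and $I>0$ takes finitely many values.

For a water level $\mu>0$, weighted water-filling gives each weight $r=\frac12\log^+(I/\mu)$ bits. The distortion and rate per weight are
$$D=\mathbb E\min(I,\mu),\qquad R(D)=\mathbb E\,r .$$

**Definition 2.** The *shared-codebook rate* $R_{\rm sh}(D)$ is the infimum of the entropy $H(\hat W)$ over discrete random variables $\hat W$, jointly distributed with $(W,I)$, such that $\mathbb E[I(W-\hat W)^2]\le D$.

As usual, this ignores the cost of storing the codebook. Shannon or Huffman coding adds at most one bit per weight.

**Theorem 1.** *For every such distribution of $I$ and every $\mu>0$,*
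$$R(D)+H(\lceil r\rceil)-4.5\ \le\ R_{\rm sh}(D)\ \le\ R(D)+H(\lceil r\rceil)+2.7 .$$

The upper bound is achieved by announcing each weight's bit width. The lower bound says that no shared codebook saves more than a constant over this, however its scales are nested. We have not optimized the constants. The proof is in Appendix A.

For example, let $r$ be uniform on $\{1,\dots,L\}$. Then $R(D)=(L+1)/2$, and $R_{\rm sh}(D)=L/2+\log L+O(1)$. A nearest-centroid rule makes $\hat W$ a function of $W$ alone, so it needs at least $\frac12\log(\mathbb EI/D)\ge L-\frac12\log L$ bits. Thus optimal weight sharing has logarithmic excess rate here, while weighted $k$-means has linear excess rate.

## 5 Optimal quantization

### 5.1 A third golden rule

Gao et al. give two "golden rules". In the inner product defined by the importances, the error should be orthogonal to $\hat w$, and it should be as short as possible. We add a rule about assignments.

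Let $F_i(c)=I_i(w_i-c)$. For $i<j$, say that $j$ is *right of* $(i,c)$ if $F_j(c)>F_i(c)$, and *left of* $(i,c)$ otherwise.

**Definition 3.** A quantization is *non-crossing* if, for all $i<j$,
$$j\text{ right of }(i,\hat w_i)\ \Rightarrow\ \hat w_j\ge\hat w_i,\qquad\quad j\text{ left of }(i,\hat w_i)\ \Rightarrow\ \hat w_j\le\hat w_i .$$

To picture this, draw a segment from $(w_i,1/I_i)$ down to $(\hat w_i,0)$ for each $i$. Then $j$ is right of $(i,\hat w_i)$ exactly when the top of segment $j$ lies strictly to the right of segment $i$. The rule says that segment $j$ stays on the side where it starts.

**Theorem 2.** *The entries of any quantization can be permuted so that it becomes non-crossing, without increasing its distortion.*

Permuting entries preserves all cluster sizes. So the rule applies to every size function that depends only on the numbers $m_c$.

### 5.2 Optimality at every compression ratio

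**Theorem 3.** *Let $\mathcal C$ be a list of $N$ values. Let the size of $\hat w$ be $\sum_c\phi_c(m_c)$, where the $\phi_c$ are arbitrary functions into the nonnegative integers with $\phi_c(0)=0$. For every integer budget $B\ge1$, an optimal quantization can be found, or infeasibility detected, in $O(m^6N^3B^2)$ operations.*

*In particular, the problem for $B_{\rm S}$ is solvable in time polynomial in $m$, $N$, $b$ and the input length. The same is true for $B_{\rm H}$.*

The algorithm resembles quicksort. It tries each centroid for the least important weight. That weight's segment splits the remaining weights into a left and a right subproblem. Every subproblem is determined by its two bounding segments, so there are only polynomially many.

Pruning can be optimized jointly with quantization by giving the value $0$ its own function $\phi_0$. The list of centroids can also be dispensed with.

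**Corollary 1.** *Let $\mathcal C=\mathbb R$, and let the size be $B_{\rm S}$ or $B_{\rm H}$. For every feasible budget and every $\epsilon>0$, one can find a quantization within the budget whose distortion is at most $1+\epsilon$ times the optimum. The time is polynomial in $m$, $b$, $1/\epsilon$ and the input length. The same holds for any finite $\mathcal C$ into which numbers can be rounded up and down in polynomial time.*

The last case covers standard floating-point formats without listing their $2^b$ values. Theorems 2 and 3 and the corollary are proved in Appendix B.

### 5.3 A faster algorithm for entropy coding

The polynomial in Theorem 3 has high degree. Much less time is needed if, as in entropy-constrained design, the budget is replaced by a penalty $\lambda>0$:
$$\mathcal L(\hat w)=d(\hat w)+\lambda\Big(kb+\sum_{c:\,m_c>0}m_c\log\frac m{m_c}\Big).$$
For $b=0$, this is the penalized form of the entropy-constrained problem of Choi et al.

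**Theorem 4.** *Let $|\mathcal C|=N$, $0<\epsilon\le1$ and $M=N(1+\lceil\epsilon^{-1/2}\ln m\rceil)$. Using*
$$O\big(m\log m+mM^2+M^3\log(mM)\big)$$
*real arithmetic operations, one can find $\hat w$ with $\mathcal L(\hat w)\le\min_{\mathcal C^m}\mathcal L+\lambda\epsilon m$. An exact minimizer can be found within the same bound with $M=Nm$.*

The error is the price of $\epsilon$ bits per weight. For fixed $N$ and $\epsilon$, the running time is $O(m\log^2m)$. The proof is in Appendix C.

### 5.4 Hardness of the gradient+Hessian objective

The objective that performs best in the experiments of Gao et al. has an additional quartic term:
$$\sum_{i=1}^m\Big(I_i(w_i-\hat w_i)^2+H_i(w_i-\hat w_i)^4\Big),\qquad I_i,H_i>0. \tag{1}$$

**Theorem 5.** *Given a list $\mathcal C$ and a budget $B$, minimizing (1) over $\mathcal C^m$ subject to $B_{\rm S}\le B$ is NP-hard. It has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.*

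The proof, in Appendix D, uses the quartic term to make one weight prefer two distant centroids. That weight then acts as an edge of a graph.

For listed centroids and the compression ratio of Gao et al., Theorems 3 and 5 classify all the objectives in their experiments. The baseline, unsupervised, gradient and Hessian objectives are tractable. The gradient+Hessian objective is NP-hard.

## 6 Conclusion

Importance-weighted quantization under a bit budget has no interval structure, but it has a non-crossing one, and this suffices to find the global optimum. The remaining gap to weighted water-filling is the entropy of the bit allocation, up to a constant.

Our guarantees concern the diagonal objectives, and we have not measured test accuracy. Two questions remain open: exact polynomial-time optimization over real centroids, and the complexity of (1) under $B_{\rm H}$.

## Appendix A. Proof of Theorem 1

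Write $T=\lceil r\rceil$, and let $h$ denote differential entropy.

### A.1 Lower bound

Let $\hat W$ be feasible. List its values as $c_1,c_2,\dots$, with probabilities $p_1\ge p_2\ge\cdots$. Let $J$ be the index of $\hat W$, and let $U$ be $J$ minus an independent uniform variable on $[0,1]$. The density $p(u)=p_{\lceil u\rceil}$ of $U$ is nonincreasing on $(0,\infty)$, and
$$H(\hat W)=\mathbb E[-\log p(U)] .$$
Let $V$ be the conditional distribution function of $U$ given $I$, evaluated at $U$. Then $V$ is uniform on $[0,1]$ and independent of $I$.

**Step 1: important weights have large indices.** Condition on $I$. Put $a_j=\mathbb P(J=j\mid I)$ and $\delta=\mathbb E[(W-\hat W)^2\mid I]$.

On the event $J=j$, the law of $W$ has mass $a_j$ and density at most $(2\pi)^{-1/2}$. Its second moment about $c_j$ is smallest when this mass fills an interval centered at $c_j$. Hence $\delta\ge\frac\pi6\sum_ja_j^3$. By Hölder's inequality,
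$$V=\int_0^Ua_{\lceil u\rceil}\,du\le U^{2/3}\Big(\sum_ja_j^3\Big)^{1/3}. \tag{2}$$

Define
$$\eta=\tfrac12\log^+(I\delta/\mu),\qquad Y=r-\eta+\tfrac32\log V,\qquad U'=\sqrt{\pi/6}\;2^{Y}.$$
We claim that $U\ge U'$. If $r>0$, then $2^{r-\eta}\le\delta^{-1/2}$, and the claim follows from (2) and the bound on $\delta$. If $r=0$, it follows from (2) and $\sum_j a_j^3\le1$.

Since $\ln^+x\le x/e$ and $\mathbb E[I\delta]\le D\le\mu$, we also have $\mathbb E\eta\le(\log e)/(2e)<0.266$.

**Step 2: from indices to entropy.** Monotonicity of $p$, Gibbs' inequality and a change of variables give
$$H(\hat W)\ge\mathbb E[-\log p(U')]\ge h(U')=h(Y)+\mathbb EY+\tfrac12\log\tfrac\pi6+\log\ln2 .$$
The variable $-\frac32\log V$ is exponential with mean $\frac32\log e$, and $r-\eta$ is a function of $I$. Therefore
$$\mathbb EY=R(D)-\mathbb E\eta-\tfrac32\log e,\qquad h(Y\mid T)\ge h(Y\mid I)=\log\frac{3e}{2\ln2}.$$
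Substituting $h(Y)=h(Y\mid T)+H(T)-H(T\mid Y)$ yields
$$H(\hat W)\ge R(D)+H(T)-H(T\mid Y)-\mathbb E\eta-\tfrac12\log\frac{8e}{3\pi}. \tag{3}$$

**Step 3: $Y$ nearly determines $T$.** Since $Y\le r$, the variable $\Delta=T-\lceil Y\rceil$ is a nonnegative integer. Its mean is at most $1+\mathbb E\eta+\frac32\log e<3.44$. The geometric law maximizes entropy for a given mean, so
$$H(T\mid Y)\le H(\Delta)\le\log\big(e(1+\mathbb E\Delta)\big)<3.6 .$$
The three subtracted terms in (3) total less than $3.6+0.266+0.604<4.5$.

### A.2 Achievability

If $T=0$, put $\hat W=0$. The conditional distortion is $I=\min(I,\mu)$.

If $T=t\ge1$, round $W$ to the nearest multiple of $2^{1-t}$. The distortion is at most $I4^{-t}\le\mu$. Let $Z$ be independent and uniform on $[-2^{-t},2^{-t}]$. Given $T=t$, the second moment of $\hat W+Z$ is at most $(3/2)^2+1/12=7/3$. Hence
$$H(\hat W\mid T=t)=h(\hat W+Z\mid T=t)+t-1\le\tfrac12\log\tfrac{14\pi e}3+t-1<t+1.7 .$$
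It follows that $H(\hat W)\le H(T)+\mathbb ET+1.7\le H(T)+R(D)+2.7$. ∎

## Appendix B. Proofs of Theorems 2 and 3 and Corollary 1

### B.1 Proof of Theorem 2

Among the permutations of least distortion, let $\hat w$ be the lexicographically largest. Take $i<j$, and write $c=\hat w_i$ and $e=\hat w_j$. Swapping these two entries changes the distortion by
$$2\big(F_j(c)-F_i(c)\big)(e-c)-(I_j-I_i)(e-c)^2 .$$

If $j$ is right of $(i,c)$ and $e<c$, the change is negative. If $j$ is left of $(i,c)$ and $e>c$, the change is nonpositive and the vector increases lexicographically. Both cases contradict the choice of $\hat w$. ∎

### B.2 Subproblems

A *pivot* is a pair $(i,c)$ with $i\in[m]$ and $c\in\mathcal C$. We add two sentinel pivots. Every index is right of $(0,-\infty)$ and left of $(0,+\infty)$.

For pivots $\alpha=(p,a)$ and $\beta=(q,e)$ with $a\le e$, define
$$S(\alpha,\beta)=\{j>\max(p,q):\ j\text{ is right of }\alpha\text{ and left of }\beta\}.$$

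**Lemma 1.** *Let $i=\min S(\alpha,\beta)$, let $c\in\mathcal C\cap[a,e]$, and put $\gamma=(i,c)$. Then $S(\alpha,\beta)$ is the disjoint union of $\{i\}$, $S(\alpha,\gamma)$ and $S(\gamma,\beta)$.*

*Proof.* The three sets are disjoint by definition. Every other member of $S(\alpha,\beta)$ exceeds $i$ and is left or right of $\gamma$, so it lies in one of the last two sets.

For the converse, let $j>i$. The function $F_j-F_i$ is nonincreasing because $I_j\ge I_i$.

- If $j\in S(\alpha,\gamma)$, then $F_j(c)\le F_i(c)$. Hence $F_j(e)\le F_i(e)\le F_q(e)$, so $j$ is left of $\beta$.
- If $j\in S(\gamma,\beta)$, then $F_j(c)>F_i(c)$. Hence $F_j(a)>F_i(a)>F_p(a)$, so $j$ is right of $\alpha$.

For a sentinel, the required conclusion is automatic. ∎

### B.3 Proof of Theorem 3

Let $a<e$, and consider an assignment of values in $\mathcal C\cap[a,e]$ to the indices in $S(\alpha,\beta)$. Its *profile* is the triple $(x,y,z)$. Here $x$ and $y$ count the entries equal to $a$ and to $e$, and $z=\sum_{a<c<e}\phi_c(m_c)$. All counts are taken within $S(\alpha,\beta)$.

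**Algorithm 1.** Compute a table $\mathrm{Opt}_{\alpha\beta}(x,y,z)$ for $0\le x,y\le m$ and $0\le z\le B$, in decreasing order of $\max(p,q)$. Entries outside this range are $+\infty$.

If $S(\alpha,\beta)$ is empty, the entry at $(0,0,0)$ is $0$ and all others are $+\infty$. Otherwise let $i=\min S(\alpha,\beta)$, write $\gamma=(i,c)$, and take the minimum of the following candidates.

1. For each $c\in\mathcal C$ with $a<c<e$, and all $u,v,z_1,z_2$ with $u+v<m$ and $z_1+z_2+\phi_c(u+v+1)=z$:
$$g_i(c)+\mathrm{Opt}_{\alpha\gamma}(x,u,z_1)+\mathrm{Opt}_{\gamma\beta}(v,y,z_2).$$
2. For $c=a$, if it is finite, with $A=\{i\}\cup S(\alpha,\gamma)$:
$$\sum_{j\in A}g_j(a)+\mathrm{Opt}_{\gamma\beta}(x-|A|,y,z).$$
3. For $c=e$, if it is finite, with $A=\{i\}\cup S(\gamma,\beta)$:
$$\sum_{j\in A}g_j(e)+\mathrm{Opt}_{\alpha\gamma}(x,y-|A|,z).$$

Return the smallest entry with profile $(0,0,z)$, $z\le B$, for the two sentinels. Recover the assignment by backtracking.

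*Every finite entry is the distortion of an assignment with that profile.* This follows by induction from Lemma 1. In case 1, values below $c$ occur only in the left part, values above $c$ occur only in the right part, and $c$ occurs $u+v+1$ times. In cases 2 and 3, only the count of one endpoint changes. For the sentinels, the index set is $[m]$ and $z$ is the full size, so the output meets the budget.

*The output is optimal.* By Theorem 2, there is a non-crossing optimum $\hat w$. Suppose that each of $\alpha,\beta$ is a sentinel or has the form $(p,\hat w_p)$. By Definition 3, the entries of $\hat w$ on $S(\alpha,\beta)$ lie in $[a,e]$.

Choose $c=\hat w_i$. The new pivot has the same form. If $c=a$, then all entries on $S(\alpha,\gamma)$ equal $a$, and likewise if $c=e$. So the restriction of $\hat w$ decomposes as one of the three cases, with smaller or equal values of $z$. By induction, the table entry at its profile is at most its distortion.

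*Running time.* There are $O(m^2N^2)$ pairs of pivots. For each pair, we enumerate $O(Nm^4B^2)$ tuples $(c,x,y,u,v,z_1,z_2)$. Every finite entry is a sum of at most $m$ numbers $g_j(c)$, so its bit length is polynomial. For $B_{\rm S}$, take $\phi_c(n)=b+n\lceil\log(m/n)\rceil$ for $n\ge1$, and assume $B\le m(b+\lceil\log m\rceil)$.

*Huffman size.* In an optimal code tree, no node is heavier than its parent's sibling, since otherwise exchanging them would shorten the code. Weights therefore at least double every two levels. So all code lengths are at most $L=\lfloor2\log m\rfloor+1$.

Add to the profile the Kraft sum $\sum2^{-\ell_c}$ of the used values in $(a,e)$. It is a multiple of $2^{-L}$ in $[0,1]$, so it takes $O(m^2)$ values. In case 1, also choose $\ell\in\{0,\dots,L\}$, charge $b+(u+v+1)\ell$ bits, and add $2^{-\ell}$ to the two Kraft sums. Both correctness arguments apply unchanged, and the time remains polynomial. ∎

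### B.4 Proof of Corollary 1

Let $K=\lceil\sqrt{m/\epsilon}\,\rceil$. Apply Theorem 3 to the list
$$\mathcal C'=\Big\{w_i+\frac tK\,\frac{I_j}{I_i}\,(w_j-w_i):\ i,j\in[m],\ t\in\mathbb Z,\ |t|\le mK\Big\}.$$
Merging clusters does not increase the size. It therefore suffices to move each optimal centroid into $\mathcal C'$ while increasing its cluster's distortion by a factor of at most $1+\epsilon$.

Fix a cluster $A$ with weighted mean $\bar w$. Its distortion with centroid $c$ is
$$d_A+(c-\bar w)^2\sum_{j\in A}I_j,\qquad\text{where } d_A=\sum_{j\in A}g_j(\bar w).$$
Let $i=\max A$, and let $j\in A$ maximize $\rho=(I_j/I_i)|w_j-w_i|$. Then $|\bar w-w_i|\le m\rho$, so some $c\in\mathcal C'$ satisfies $|c-\bar w|\le\rho/(2K)$. Moreover,
$$d_A\ge\frac{I_iI_j}{I_i+I_j}(w_i-w_j)^2\ge\tfrac12I_i\rho^2 .$$
The added distortion is thus at most $mI_i\rho^2/(4K^2)\le\epsilon d_A$.

For a finite set $\mathcal C$, replace each point of $\mathcal C'$ by its upward and downward roundings, where they exist. One rounding of $c$ lies between $c$ and the cluster's optimal centroid. By convexity, its distortion is at most the larger of theirs. ∎

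## Appendix C. Proof of Theorem 4

### C.1 Reduction to choosing codewords

Put $\lambda'=\lambda/\ln2$. A *codeword* is a pair $\theta=(c_\theta,p_\theta)$ with $c_\theta\in\mathcal C$ and
$$p_\theta\in\{e^{-u\sqrt\epsilon}:\ u=0,\dots,\lceil\epsilon^{-1/2}\ln m\rceil\}.$$
There are $M$ codewords. Define
$$\pi_\theta=-\lambda'\ln p_\theta,\qquad f_\theta=\lambda b+\lambda'mp_\theta,\qquad G_j(\theta)=g_j(c_\theta)+\pi_\theta .$$
We minimize, over nonempty sets $P$ of codewords,
$$J(P)=\sum_j\min_{\theta\in P}G_j(\theta)+\sum_{\theta\in P}f_\theta .$$
We may assume that the values $c_\theta$ in $P$ are distinct, by keeping the smallest $\pi_\theta$ for each value.

With $\psi(x)=x-1-\ln x\ge0$, we have the identity
$$-n\ln p+mp-n=n\ln(m/n)+n\,\psi(mp/n).$$
So assigning each weight to its best codeword in $P$ gives $\mathcal L(\hat w)\le J(P)-\lambda'm$.

Conversely, each cluster size $n$ has an allowed $p$ with $|\ln(mp/n)|\le\sqrt\epsilon/2$, and then $\psi(mp/n)\le\epsilon/4$. Hence
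$$\min J-\lambda'm\le\min\mathcal L+\lambda\epsilon m .$$
If we instead allow $p\in\{1/m,2/m,\dots,1\}$, the error vanishes. It remains to minimize $J$ exactly.

### C.2 Decomposition along a tree

Order codewords by their values. For $\alpha<\theta<\beta$, let
$$\tau(\alpha,\theta,\beta)=\frac1{c_\beta-c_\alpha}\left(\frac{\pi_\theta-\pi_\alpha}{c_\theta-c_\alpha}-\frac{\pi_\beta-\pi_\theta}{c_\beta-c_\theta}\right).$$
The second divided difference of $G_j$ on this triple is $I_j-\tau$. Write $G_j(\alpha,\beta)=\min(G_j(\alpha),G_j(\beta))$, and define the *saving*
$$s(\alpha,\theta,\beta)=\sum_j\big(G_j(\alpha,\beta)-G_j(\theta)\big)_+ .$$

A *tree on* $(\alpha,\beta)$ is either empty, or consists of a root triple $(\alpha,\theta,\beta)$ together with trees on $(\alpha,\theta)$ and $(\theta,\beta)$. Its *vertex set* consists of $\alpha$, $\beta$ and all middle elements. It is *monotone* if $\tau$ never decreases from a parent to a child.

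**Lemma 2.** *Every set $P$ of at least two codewords with distinct values is the vertex set of a monotone tree. For every monotone tree on $(\alpha,\beta)$ with vertex set $P$,*
$$\sum_j\min_{\theta\in P}G_j(\theta)=\sum_jG_j(\alpha,\beta)-\sum_{\text{triples of the tree}}s .$$

*Proof.* Start from the extreme elements $\alpha,\beta$ of $P$. Choose $\theta\in P$ between them to minimize $\tau(\alpha,\theta,\beta)$, and recurse on both sides. For $\zeta\in P$ with $\alpha<\zeta<\theta$,
$$(c_\beta-c_\zeta)\,\tau(\alpha,\zeta,\beta)=(c_\theta-c_\zeta)\,\tau(\alpha,\zeta,\theta)+(c_\beta-c_\theta)\,\tau(\alpha,\theta,\beta).$$
The choice of $\theta$ then gives $\tau(\alpha,\zeta,\theta)\ge\tau(\alpha,\theta,\beta)$. The right side is symmetric, so the tree is monotone.

Now take any monotone tree. Starting from its two endpoints, insert the middle elements in nondecreasing order of $\tau$, with parents first. When a triple $(\alpha',\theta,\beta')$ is inserted, $\alpha'$ and $\beta'$ are the neighbors of $\theta$ in the current set.

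We claim that after an insertion with parameter $\tau$, the function $c_\zeta\mapsto tc_\zeta^2+\pi_\zeta$ is convex on the current set for every $t\ge\tau$. By induction, it was convex at $t=\tau$ before the insertion. At $t=\tau$ the new point lies on the chord between its neighbors, which preserves convexity. Increasing $t$ adds a convex function, and the claim follows.

Fix $j$ and consider the insertion of $(\alpha',\theta,\beta')$. If $G_j(\theta)\ge G_j(\alpha',\beta')$, the minimum of $G_j$ does not change. Otherwise $G_j(\theta)$ is below both neighbors, so $I_j>\tau$. The claim with $t=I_j$ shows that $G_j$ is convex on the current set. Its previous minimum was therefore $G_j(\alpha',\beta')$, and its new minimum is $G_j(\theta)$.

In both cases the minimum drops by the $j$-th term of $s$. Summing over insertions and over $j$ proves the identity. ∎

### C.3 The algorithm

Only indices with $I_j>\tau$ contribute to $s$. For these indices, $G_j(\theta)<\max(G_j(\alpha),G_j(\beta))$, and so
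$$s(\alpha,\theta,\beta)=\sum_{j:\,I_j>\tau}\big[G_j(\alpha,\beta)+G_j(\theta,\theta)-G_j(\alpha,\theta)-G_j(\theta,\beta)\big].$$
Sort the weights by importance. Compute the suffix sums of $G_j(\alpha,\beta)$ for all pairs, in $O(mM^2)$ operations. Each saving then costs one binary search.

Let $\Phi(\alpha,\beta;t)$ be the maximum of $\sum(s-f_\theta)$ over monotone trees on $(\alpha,\beta)$ all of whose triples have $\tau\ge t$. Writing $\tau=\tau(\alpha,\theta,\beta)$, we have
$$\Phi(\alpha,\beta;t)=\max\Big\{0,\ \max_{\theta:\,\tau\ge t}\big[s(\alpha,\theta,\beta)-f_\theta+\Phi(\alpha,\theta;\tau)+\Phi(\theta,\beta;\tau)\big]\Big\}.$$
Process the pairs in increasing order of $c_\beta-c_\alpha$. For each pair, sort the candidates $\theta$ by $\tau$ and store suffix maxima. Any later evaluation of $\Phi$ is then one binary search. The total is $O(M^3\log(mM))$ operations.

By Lemma 2, $\min J$ is the smaller of the best singleton value and
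$$\min_{\alpha<\beta}\Big[\sum_jG_j(\alpha,\beta)+f_\alpha+f_\beta-\Phi(\alpha,\beta;-\infty)\Big].$$
Backtracking recovers the minimizing set $P$. ∎

## Appendix D. Proof of Theorem 5

We reduce from Vertex Cover, which is NP-complete (Karp, 1972). The input is a graph on $\{1,\dots,n\}$ with $t\ge1$ edges, and an integer $1\le\nu\le n$. The question is whether some $\nu$ vertices meet every edge. Adding isolated vertices, we may assume that $n$ is a power of two.

In this appendix, $g_i$ denotes the $i$-th term of (1). Set
$$\mathcal C=\{v,\ v+\tfrac14:\ v\in[n]\},\quad K=32tn^3(n+1)^3,\quad P(c)=Kc^2+2c^3,\quad\Gamma=tP(n).$$

### D.1 The weights

**Edge weights.** For each edge $e=\{u,v\}$, put $\sigma=u+v$ and create one weight with
$$H_e=1/\sigma,\qquad I_e=K+\sigma+2uv/\sigma,\qquad w_e=uv/I_e .$$
Put $\kappa_e=(uv)^2(1/I_e-1/\sigma)$. Expanding both sides shows that
$$g_e(c)=\kappa_e+P(c)+\frac{(c-u)^2(c-v)^2}\sigma+\frac{(c-w_e)^4-c^4}\sigma. \tag{4}$$
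The third term vanishes at $u$ and $v$, and is at least $1/(2n)$ at every other vertex. On $\mathcal C$, the last term has absolute value at most $4(n+1)^3n^2/K=1/(8nt)$.

**Fillers.** For each vertex $v$, place $t+1$ weights at $v+\frac14$. Give each of them $I_i=H_i$, scaled as follows.

- For $t$ *ordinary* fillers, the cost at $v$ is $2\Gamma+P(v)$.
- For one *special* filler, the cost at $v$ is $2\Gamma-tP(v)$.

These costs lie in $[\Gamma,3\Gamma]$. Every value other than $v$ and $v+\frac14$ is at distance at least $3/4$, and so costs at least $9\Gamma$.

There are $s=t+n(t+1)$ edge weights and fillers. We call them *movable*. Define
$$D_0=\sum_e\kappa_e+2\Gamma\big(\nu(t+1)-t\big),\qquad \ell=\log(4n),\qquad Q=6ns(\ell+1).$$
Since $\kappa_e\ge-n^4$, the number $D_0$ is positive. It is bounded by a polynomial in $n$.

**Anchors.** Place $Q-t-1$ weights at each vertex $v$. Place $3Q$ weights at each $v+\frac14$, except that $1+\frac14$ receives $3Q-t$. Give them all $I_i=H_i=16(D_0+1)$, so that moving one costs more than $D_0+1$.

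In total there are $m=4nQ$ weights, and the construction takes polynomial time.

### D.2 The budget

Suppose that no anchor moves. Then each cluster size is within $s$ of $Q$ or of $3Q$. Let $X$ be the set of vertices that receive at least $t+1$ movable weights, so that their clusters have size at least $Q$.

The code length is $\ell$ at vertices in $X$, $\ell+1$ at the other vertices, and $\ell-1$ at the points $v+\frac14$. With $B_0=2nb+nQ(\ell+1)+3nQ(\ell-1)$, we obtain
$$\big|B_{\rm S}-(B_0-Q|X|)\big|\le2ns(\ell+1)=Q/3 .$$
Set $B=B_0-Q\nu+Q/2$. The budget is then met exactly when $|X|\ge\nu$.

### D.3 Correctness

Suppose there is a cover of size $\nu$. Send each edge weight to an endpoint in the cover. If a cover vertex $v$ receives $x_v$ edge weights, also send it its special filler and $t-x_v$ of its ordinary fillers. Leave all other weights in place. The budget is met. Apart from the first and last terms of (4), the cost at $v$ is
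$$x_vP(v)+(t-x_v)\big(2\Gamma+P(v)\big)+2\Gamma-tP(v)=2\Gamma(t+1-x_v).$$
So the total cost is at most $D_0+1/(8n)$.

Conversely, take a feasible quantization in which no anchor moves. Define the price $y_c=2\Gamma+P(c)$ for $c\in X$, and $y_c=0$ otherwise. The prices of the values assigned to movable weights sum to at least $(t+1)\sum_{v\in X}y_v$. The remaining amounts $g_i(\hat w_i)-y_{\hat w_i}$ are bounded below as follows.

- The special filler of a vertex $v\in X$ contributes at least $-(t+1)P(v)$.
- Every other filler contributes at least $0$.
- By (4), an edge weight contributes at least $\kappa_e-2\Gamma-1/(8nt)$. If neither endpoint is in $X$, it contributes at least $1/(2n)$ more.

Summing these bounds, the total cost is at least
$$D_0+2\Gamma(t+1)(|X|-\nu)+\frac{\#\{\text{edges not covered by }X\}}{2n}-\frac1{8n}.$$
If no cover of size $\nu$ exists, this is at least $D_0+3/(8n)$. The same lower bound holds when an anchor moves.

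The two cases are separated by $1/(4n)$, which proves NP-hardness. Since $D_0$ is polynomially bounded, a fully polynomial approximation scheme would also distinguish them. ∎
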